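# The Price of Stability of Stochastic Congestion Games Is $n$, and Independent Natural Policy Gradient Pays It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic congestion game, $n$ agents cross a network one edge at a time and see each other's positions before every move. Fox, McAleer, Overman and Panageas proposed these games as a class of Markov Potential Games, on which Independent Natural Policy Gradient (INPG) converges. When routes are fixed in advance and costs are affine, equilibria and no-regret learning are within a factor $5/2$ of the optimum. We prove that adaptivity destroys this guarantee completely. For every $n\ge3$ and $\varepsilon>0$ there is an affine network, with one source and one sink, in which *every* subgame-perfect equilibrium costs at least $n-\varepsilon$ times the optimum. INPG with a small stepsize pays the same factor on average, from *every* initialization. The factor $n$ matches the trivial upper bound for equilibria. The proof shows that a network can simulate any symmetric game, which also implies that computing an approximate equilibrium policy is PPAD-hard for two agents. Finally, stochastic congestion games need not be Markov Potential Games, and INPG can stay away from equilibrium in them at every stepsize.

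## 1 Introduction

Selfish routing is one of the best understood multi-agent problems. If each agent chooses a whole route at the start, the game has a potential function [17]. With a common source and sink, an equilibrium can be computed in polynomial time [11]. With affine costs, equilibria cost at most $5/2$ times the optimum [3, 9], and so does the long-run average of no-regret play [18].

Reinforcement learning agents choose each edge after observing the current state. Markov Potential Games (MPGs) carry the theory of potential games over to such agents, and independent gradient methods have convergence guarantees in them [12, 14, 19, 20]. Fox, McAleer, Overman and Panageas [12] analyze INPG in MPGs. Their leading example is adaptive routing, which they call a *stochastic congestion game*. One of their stated reasons for computing equilibria is to measure the inefficiency of selfish behavior. This paper asks what independent learners achieve in these games, and at what social cost.

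The closest earlier work is the following. Bertrand, Markey, Sadhukhan and Sankur [6] study the same model with pure strategies, under the name *dynamic network congestion games*. They give algorithms for the best and worst equilibria of a given instance. Avni, Henzinger and Kupferman [2] study step-by-step resource selection under a different cost model. Correa, de Jong, de Keijzer and Uetz [10] show that the price of anarchy is unbounded when agents pick entire routes one after another in a prescribed order. In a queueing model of adaptive routing, Cao, Chen, Chen and Wang [7] show that every static equilibrium remains a subgame-perfect outcome, so adaptivity cannot harm the best equilibrium there. To our knowledge, the worst-case inefficiency of equilibria and of learning in stochastic congestion games had not been determined.

**Our results.** The following is an informal version of Theorem 3.1 and Corollary 3.2.

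**Theorem 1.1 (Informal).** *For $n\ge3$ agents and affine costs, the price of stability of stochastic congestion games is exactly $n$. For polynomial costs of degree $p$ it is exactly $n^p$. On the networks that approach these bounds, INPG with any small enough stepsize incurs the same loss on average, whatever its initialization.*

No equilibrium can be worse, since an agent on a shortest path loses at most this factor even if everyone follows her. Thus letting agents see one another can turn a network in which all equilibria are good into one in which all are nearly as bad as possible.

For two agents we prove two further results. INPG can remain bounded away from equilibrium at every stepsize (Theorem 4.1), and finding an approximate equilibrium policy is PPAD-hard (Theorem 4.2).

**Remark 1 (The potential function of [12]).** Example 1 of [12] asserts that stochastic congestion games are MPGs. Its calculation treats the loads created by the other agents as independent of agent $i$'s policy. This is valid when agents ignore each other's positions, but fails for policies that read the full state. Our Example 1 is a counterexample. Our results do not contradict convergence theorems for games that are MPGs.

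**Technical Overview.** The proof has three steps.

First, we build a final segment of the network that charges each agent any prescribed symmetric function of all positions. Each agent reports the positions by her choice of road and pays accordingly. A false report can be blocked by another agent, who gains from doing so. Such challenges are borrowed from subgame-perfect implementation [16]. The difficulty here is that there is no planner: all incentives must come from congestion, and two agents who share an edge have identical options afterwards.

Second, we put many stages in front of this segment, each with $n$ cheap lanes and one expensive toll road. If an agent heads for a lane, the others follow her and push her onto a bypass. The final segment rewards them for it. Only the most recent departure from the toll road is counted, so a bounded reward controls arbitrarily many stages. Using small terminal payments to control long play goes back to [1, 5, 15]. We arrange that every decision in these stages is strictly dominant given later play, which leaves no room for a good equilibrium.

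Third, both arguments need only that each agent has little regret at each state. They therefore apply to the iterates of INPG, whether or not these converge.

## 2 Preliminaries

**Stochastic Congestion Games.** A *network* is a finite directed multigraph whose vertices are divided into layers. Each edge goes from one layer to the next. The first layer is a source $o$, the last is a sink $\omega$, and every vertex lies on a route from $o$ to $\omega$. Each edge $e$ has a nondecreasing cost $c_e:\{1,\dots,n\}\to\mathbb R_{\ge0}$. The cost is *affine* if $c_e(\ell)=a_e\ell+b_e$ with $a_e,b_e\ge0$. A *toll* is a constant cost, and a *free* edge has cost zero.

All $n$ agents start at $o$. At each step they simultaneously choose outgoing edges. An agent on edge $e$ pays $c_e(\ell)$, where $\ell$ is the number of agents on $e$. The *state* is the vector of positions. Agents minimize their total cost. All routes have the same length, so costs can be converted to rewards in $[0,1]$ by an affine map.

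**Policies and Value Functions.** A *history* $h$ is a sequence of joint moves from the start. We also write $o$ for the empty history. A *profile* $\pi$ gives each agent a distribution $\pi_i(\cdot\mid h)$ over her available edges at each history. It is a *policy* if it depends on $h$ only through the current state.

Let $V_i^\pi(h)$ be agent $i$'s expected remaining cost. Let $Q_i^\pi(h,e)$ be this cost when she takes edge $e$ at $h$ and all other moves follow $\pi$. The social cost is $\mathrm{SC}(\pi)=\sum_iV_i^\pi(o)$, and $\mathrm{OPT}=\min_\pi\mathrm{SC}(\pi)$.

**Definition 1 (Equilibrium).** A profile is an *equilibrium* if it is subgame perfect, or equivalently if $V_i^\pi(h)\le Q_i^\pi(h,e)$ for all $i,h,e$. A policy is an *$\varepsilon$-equilibrium policy* if no agent can lower her value at any state by more than $\varepsilon$ by changing her policy.

Equilibrium policies ($\varepsilon=0$) are the solution concept of [12]. They are equilibria, and they exist by backward induction and Nash's theorem. The *price of stability* of a class of networks is the supremum over the class of $\min_\pi\mathrm{SC}(\pi)/\mathrm{OPT}$, where $\pi$ ranges over equilibria. The *price of anarchy* uses the maximum instead.

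**Example 1 (Race to a bridge).** There are two agents and thirteen vertices. Subscripts denote layers.

| Edges | Cost |
|---|---|
| $o\to u$, $o\to v$ | $60\ell$ |
| $u\to b_2$, $v\to f_2$ | $1$ |
| $u\to w_2\to w_3$, $v\to d_2\to d_3\to d_4$, $b_2\to b_3\to b_4$ | $0$ |
| $f_2\to b_3$, $f_2\to d_3$, $w_3\to b_4$, $w_3\to d_4$ | $0$ |
| bridge $b_4\to\omega$ | $4\ell$ |
| detour $d_4\to\omega$ | $6$ |

From state $(u,v)$, four later states offer a choice. Agent 1 takes the detour at $(w_3,b_3)$ and the bridge at $(w_3,d_3)$. Agent 2 takes the detour at $(b_2,f_2)$. At $(w_2,f_2)$ she takes the bridge, because agent 1 will then give way. Each choice is optimal by a margin of $2$. The resulting costs at $(u,v)$ are

$$
\begin{array}{c|cc}
 & f_2 & d_2\\\hline
b_2 & (5,7) & (5,6)\\
w_2 & (6,5) & (4,6)
\end{array}
\tag{1}
$$

Along the cycle $(b_2,f_2)\to(b_2,d_2)\to(w_2,d_2)\to(w_2,f_2)\to(b_2,f_2)$, each move lowers the mover's cost by $1$. No potential function can follow these changes around a cycle, so the game is not an MPG.

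### 2.1 Natural Policy Gradient

Under the softmax parametrization, INPG with stepsize $\eta>0$ is the following update at every state $s$ [12]:

$$
\pi_i^{(t+1)}(e\mid s)\ \propto\ \pi_i^{(t)}(e\mid s)\exp\!\big(-\eta\,Q_i^{\pi^{(t)}}(s,e)\big).
\tag{INPG}
$$

The initial policy has full support. The next notion lets us treat equilibria and learning together.

**Definition 2 (Stability).** A random profile $\pi$ is *$\alpha$-stable* if
$$\mathbb E\,V_i^\pi(h)\le\mathbb E\,Q_i^\pi(h,e)+\alpha\qquad\text{for all }i,h,e,$$
where the expectation is over the draw of $\pi$.

An equilibrium is $0$-stable, and an $\varepsilon$-equilibrium policy is $\varepsilon$-stable. For INPG we use the standard regret bound for multiplicative weights.

**Lemma 2.1.** *Suppose every route costs at most $W$ under all loads, and all initial probabilities are at least $\mu$. A uniformly random policy among the first $T$ iterates of INPG is $\alpha$-stable with*
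$$\alpha=\frac{\eta W^2}{8}+\frac{\log(1/\mu)}{\eta T}.$$

*Proof.* By Hoeffding's lemma, the logarithm of the normalizing constant in (INPG) is at most $-\eta V_i^{\pi^{(t)}}(s)+\eta^2W^2/8$. Hence
$$\log\frac{\pi_i^{(t+1)}(e\mid s)}{\pi_i^{(t)}(e\mid s)}\ge\eta\big(V_i^{\pi^{(t)}}(s)-Q_i^{\pi^{(t)}}(s,e)\big)-\frac{\eta^2W^2}{8}.$$
The left sides sum over $t<T$ to at most $\log(1/\mu)$. ∎

### 2.2 Forced Play

A *truncated game* starts at a history $h_0$ and stops at a given layer. At a terminal history $h$ it charges agent $i$ an additional cost $v_i(h)$.

A pure profile $\sigma$ of this game is *forced with gap $g>0$* if the following holds at every nonterminal history $h$. For each agent $i$ and **every** simultaneous move of the others, the edge $\sigma_i(h)$ is cheaper than each of her other edges by at least $g$, given that $\sigma$ is followed afterwards. We extend $v_i$ to all histories as the remaining cost under $\sigma$.

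**Lemma 2.2 (Stable profiles have nearly forced values).** *Let $\sigma$ be forced with gap $g$. Suppose that in the truncated game all remaining costs lie in $[0,W]$, each history has at most $B$ successors, and each play has at most $D$ histories at which someone has a choice. Let $\pi$ be $\alpha$-stable in the full network, and put*
$$\operatorname{err}(h)=\mathbb E\max_i|V_i^\pi(h)-v_i(h)|.$$
*If $\operatorname{err}\le\delta$ at all terminal histories, then*
$$\operatorname{err}(h_0)\le(\alpha+\delta)\big(B(1+2nW/g)\big)^D.$$

*Proof.* If nobody has a choice at $h$, its error equals that of its only successor. Otherwise let $r$ be the sum of the errors of its successors. For a joint move $a$, let $u_i(a)$ be agent $i$'s edge cost plus $v_i(ha)$. Extend $u_i$ multilinearly to mixed moves.

The numbers $V_i^\pi(h)$ and $Q_i^\pi(h,e)$ differ from $u_i(\pi(h))$ and $u_i(e,\pi_{-i}(h))$, respectively, by at most $\sum_a\max_j|V_j^\pi(ha)-v_j(ha)|$. This sum has expectation $r$.

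Let $p_i=1-\pi_i(\sigma_i(h)\mid h)$. Since $\sigma$ is forced,
$$u_i(\pi(h))-u_i(\sigma_i(h),\pi_{-i}(h))\ge gp_i.$$
Stability therefore gives $g\,\mathbb Ep_i\le\alpha+2r$. Also $|u_i(\pi(h))-v_i(h)|\le W\sum_jp_j$. Hence $\operatorname{err}(h)\le r+nW(\alpha+2r)/g$, and so
$$\alpha+\operatorname{err}(h)\le B(1+2nW/g)\Big(\alpha+\max_a\operatorname{err}(ha)\Big).$$
Backward induction finishes the proof. ∎

## 3 Inefficiency results

We now state the main theorem. The affine case is $c(\ell)=\ell$.

**Theorem 3.1.** *Let $n\ge3$ and $\varepsilon\in(0,1)$. Let $c$ be a nondecreasing cost with $c(1)=1$ and $c(n)=\kappa>1$. There are a network, each of whose edge costs is affine or equal to $c$, and a number $\alpha>0$, such that every $\alpha$-stable random profile satisfies*
$$\mathbb E\,\mathrm{SC}(\pi)\ge(\kappa-\varepsilon)\,\mathrm{OPT}.$$

**Corollary 3.2.** *Let $n\ge3$, and consider costs that are polynomials of degree at most $p$ with nonnegative coefficients, where $p\ge1$.*

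1. *The price of stability and the price of anarchy both equal $n^p$. The same holds if only equilibrium policies are allowed.*
2. *For every $\varepsilon>0$ there are a network and $\eta_0>0$ such that, for every $\eta\le\eta_0$ and every initialization, INPG satisfies*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathrm{SC}(\pi^{(t)})\ge(n^p-\varepsilon)\,\mathrm{OPT}.$$

The first ingredient is that networks can simulate arbitrary symmetric games. Call $F:X^n\to[0,1]^n$ *symmetric* if $F_i(x)$ is a function, the same for all $i$, of $x_i$ and the multiset of the other coordinates. A *module on $X$* is defined like a network, except that its first layer is $X$. The following proposition is proved in the appendix.

**Proposition 3.3 (Simulation).** *Let $n\ge2$ and $C_n=10n^3+10n$. For every finite set $X$, symmetric $F$ and $\delta\in(0,1)$, there are an affine module on $X$ and a number $\alpha_0>0$ with the following properties.*

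1. *Every route through the module costs at most $13n^4$, under all loads.*
2. *In any network that ends with the module, every $\alpha_0$-stable $\pi$ satisfies*
$$\mathbb E\max_i\big|V_i^\pi(h)-C_n-F_i(x)\big|\le\delta$$
*at every history $h$ that ends in a state $x\in X^n$.*
3. *For fixed $n$, the size of the module and $1/\alpha_0$ are polynomial in $|X|/\delta$. For rational $F$, the module can be built in time polynomial in $1/\delta$ and the size of the table of $F$.*

It is essential that the bound in part 1 depends on neither $X$ nor $\delta$.

**The stages.** Put $\theta=\varepsilon/3$, and let $L$ be a large integer. Define sets of *labels* by $X_0=\{o\}$ and
$$X_k=X_{k-1}\cup\{\mathrm{lane}(k,j),\ \mathrm{bypass}(k,j):1\le j\le n\},\qquad 1\le k\le L.$$
Stage $k$ leads from a layer indexed by $X_{k-1}$ to a layer indexed by $X_k$. It has $n$ *lanes*, which are edges with cost $c$. An agent with label $x$ makes four moves.

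1. She either *pays* a toll $\kappa-2\theta$, or *reserves* a lane of her choice.
2. If she paid, she either *stays* on the toll road, or *joins* a lane of her choice.
3. If she reserved, she either *enters* her lane, or *bypasses* it for a toll $\kappa-\theta$.
4. If she joined or entered lane $j$, she crosses it and arrives at $\mathrm{lane}(k,j)$. If she bypassed lane $j$, she arrives at $\mathrm{bypass}(k,j)$. If she stayed, she arrives at $x$.

All other edges are free. Until the entrance of a lane or the end of the stage, an agent's vertex records her label and her own choices in the stage. Reserving is only the name of a road, and it does not exclude anyone else from the lane.

**The rebates.** For $z\in X_L^n$ we define a rebate $\rho_i(z)$ for each agent. If all labels are $o$, all rebates are zero. Otherwise let $k$ be the largest stage number that occurs in $z$. Call an agent a *bypasser* if her label is $\mathrm{bypass}(k,\cdot)$, a *driver* if it is $\mathrm{lane}(k,\cdot)$, and a *stayer* otherwise.

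Let $b$ be the number of bypassers and $m$ the number of drivers. When $b=1$, let $\ell$ be the number of drivers in the bypasser's lane. The rebates are:

| | bypasser | driver | stayer |
|---|---|---|---|
| $b=0$ | (none) | $0$ | $0$ |
| $b=1$ | $\kappa-c(\ell+1)$ | $2\kappa\ell$ in the bypasser's lane, otherwise $0$ | $0$ |
| $b\ge2$ | $\kappa(2m+3)$ | $0$ | $3\kappa$ |

This rule is symmetric. All rebates lie in $[0,2n\kappa]$, because $\ell\le n-1$ in the second row and $m\le n-2$ in the third.

Let $C=2n\kappa(C_n+1)$. Consider the truncated game made of the $L$ stages, with terminal costs $C-\rho_i(z)$.

**Lemma 3.4 (The toll road is forced).** *The following profile is forced with gap $\theta$.*

- *At move 1, every agent pays.*
- *At move 2, if exactly one agent has reserved, all payers join her lane. Otherwise they stay.*
- *At move 3, every reserver bypasses.*

*Under this profile each agent's total cost is $L(\kappa-2\theta)+C$.*

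*Proof.* We use backward induction on the stages. The hypothesis for $k$ is that the profile is forced after stage $k$, and that the remaining cost at labels $z'\in X_k^n$ is
$$(L-k)(\kappa-2\theta)+C-\rho_i(z').\tag{2}$$
This holds for $k=L$. Assume it for $k$, and let $z\in X_{k-1}^n$ be any vector of labels at the start of stage $k$.

By (2), it suffices to compare *net costs*: the cost still to be paid in the stage, minus the rebate at its end. If anyone reserves or joins, then $k$ becomes the largest stage number, so the rebates are determined by the moves of this stage.

*Move 3.* Fix a reserver and arbitrary moves of the others. Suppose $m'$ of the others are drivers, $\ell'$ of them in her lane.

- If no other agent bypasses, entering has net cost $c(\ell'+1)$. Bypassing has net cost $\kappa-\theta-(\kappa-c(\ell'+1))=c(\ell'+1)-\theta$.
- If another agent bypasses, entering has net cost at least $1-2\kappa(m'+1)$. Bypassing has net cost $\kappa-\theta-\kappa(2m'+3)=-\theta-2\kappa(m'+1)$.

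So bypassing is always better by at least $\theta$.

*Move 2.* All reservers will bypass, so $b$ is the number of reservers. Fix a payer and arbitrary moves of the other payers.

- If $b=0$, staying has net cost at most $0$, and joining has net cost at least $1$.
- If $b=1$, joining the reserved lane has net cost $c(\ell)-2\kappa\ell\le-\kappa$, where $\ell\ge1$ is its load. Every other move has net cost at least $0$.
- If $b\ge2$, staying has net cost $-3\kappa$, and joining has net cost at least $1$.

*Move 1.* Given the later play, agent $i$'s net costs are as follows, whichever lanes are reserved.

| other reservers | she pays | she reserves |
|---|---|---|
| $0$ | $\kappa-2\theta-\rho_i(z)$ | $\kappa-\theta$ |
| $1$ | $\kappa-2\theta+c(n-1)-2\kappa(n-1)$ | $-2\kappa-\theta$ |
| $\ge2$ | $-2\kappa-2\theta$ | $-2\kappa-\theta$ |

In the first row, a lone reserver is followed by all $n-1$ others, so her rebate is $\kappa-c(n)=0$. In the other rows, reserving leads to $b\ge2$ and $m=0$, with rebate $3\kappa$.

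Since $n\ge3$ and $c(n-1)\le\kappa$, paying in the second row has net cost at most $-2\kappa-2\theta$. Also $\rho_i(z)\ge0$. So paying is better by at least $\theta$ in every row.

The first row gives (2) for $k-1$. Taking $k=0$ gives the total cost. ∎

*Proof of Theorem 3.1.* Choose $L$ so large that
$$\frac{L(\kappa-2\theta)}{L+26\kappa n^5}\ge\kappa-3\theta.\tag{3}$$
This fixes the truncated game. It therefore fixes the factor $\Lambda=(B(1+2nW/\theta))^D$ of Lemma 2.2.

Apply Proposition 3.3 to $X=X_L$ and $F_i=1-\rho_i/(2n\kappa)$, with $\delta=1/(4n\kappa\Lambda)$. Multiply all costs of the module by $2n\kappa$, and attach it after stage $L$. Put $\alpha=\min\{\alpha_0,1/(2\Lambda)\}$.

Let $\pi$ be $\alpha$-stable. It remains $\alpha_0$-stable when all costs are divided by $2n\kappa$. We have $2n\kappa(C_n+F_i)=C-\rho_i$. So the error at each terminal history of the truncated game is at most $2n\kappa\delta=1/(2\Lambda)$. Lemmas 2.2 and 3.4 give $\operatorname{err}(o)\le1$. Since $C\ge1$,
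$$\mathbb E\,\mathrm{SC}(\pi)\ge nL(\kappa-2\theta).$$

On the other hand, if each agent $i$ reserves and enters lane $i$ in every stage, she pays $1$ per stage. She then pays at most $2n\kappa\cdot13n^4$ in the module. Thus $\mathrm{OPT}\le n(L+26\kappa n^5)$, and (3) completes the proof. ∎

*Proof of Corollary 3.2.* Apply Theorem 3.1 with $c(\ell)=\ell^p$. All equilibria are $0$-stable, which gives the lower bound in part 1.

For the upper bound, let $d$ be the length of a shortest route under the weights $c_e(1)$. Then $\mathrm{OPT}\ge nd$. Since $c_e(n)\le n^pc_e(1)$, each agent can guarantee cost at most $n^pd$ by following that route.

For part 2, let $W$ bound all route costs in the full network, and take $\eta_0=4\alpha/W^2$. By Lemma 2.1, a random policy among the first $T$ iterates is $\alpha$-stable for all large $T$. ∎

**Remark 2 (The role of information).** In the affine case, agents who fix their routes in advance lose at most a factor $5/2$ on the same network. A pure equilibrium of that static game is also a Nash equilibrium of the dynamic game from the initial state [6, Lemma 11]. So the lower bound for equilibria needs optimality at states off the path of play. This is required by the solution concept of [12], and INPG updates the policy at all such states.

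**Remark 3 (Robustness).** If every route cost changes by at most $\alpha/4$ under all loads, an $(\alpha/2)$-stable profile of the new network is $\alpha$-stable in the old one. The lower bound therefore survives small perturbations of the costs, including ones that make all costs strictly increasing. It also applies to any learning rule whose average regret against the $Q$-values vanishes at every state.

## 4 Non-convergence and hardness results

The *Nash gap* of a policy is the largest amount by which one agent can lower her cost from the initial state by changing her policy.

**Theorem 4.1.** *In Example 1, for every $\eta>0$ and Lebesgue-almost every initialization, the Nash gap of INPG has limit inferior at least $1/10$. If the edge $u\to b_2$ is replaced by sufficiently many parallel copies, the same holds from the uniform initialization for every $\eta\in(0,1]$.*

The game (1) is strategically equivalent to Matching Pennies, in which multiplicative weights spirals outward [4]. We show that the learning at later states does not stop this.

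*Proof.* Consider the four later decision states listed in Example 1. At three of them the optimal edge has constant advantage $2$, so its log-odds grow by $2\eta$ per iteration. At $(w_2,f_2)$ the advantage is $2-4p_t$, where $p_t$ is the probability of the wrong move at $(w_3,b_3)$. Since $\sum_tp_t<\infty$, all four wrong moves have probability $O(e^{-2\eta t})$.

At $(u,v)$, let $x$ be agent 1's log-odds of $b_2$, and let $y$ be agent 2's log-odds of $f_2$. For $z=(x,y)$ put
$$H(z)=2\log\cosh\tfrac x2+2\log\cosh\tfrac y2,\qquad G(z)=z+\eta\big(\tanh\tfrac y2,\,-\tanh\tfrac x2\big).$$
By (1), INPG reads
$$z_{t+1}=G_t(z_t),\qquad G_t(z)=G(z)+r_t(z).$$
Here $r_t$ is an affine function of $\nabla H(z)=(\tanh\frac x2,\tanh\frac y2)$. Its coefficients are $O(\eta e^{-2\eta t})$ and depend only on the initialization at later states. Fix that initialization.

*Either $z_t\to0$ or $|z_t|\to\infty$.* The function $H$ is strictly convex and $2$-Lipschitz, and $G(z)-z$ is orthogonal to $\nabla H(z)$. So $\Delta(z)=H(G(z))-H(z)$ is continuous and positive for $z\ne0$, and
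$$H(z_{t+1})\ge H(z_t)+\Delta(z_t)-2\sup_z|r_t(z)|.\tag{4}$$
The last terms are summable, so $H(z_t)$ has a limit in $[0,\infty]$. If the limit is infinite, then $|z_t|\to\infty$. If it is finite, then $z_t$ is bounded and $\sum_t\Delta(z_t)<\infty$, which forces $z_t\to0$.

*Convergence to $0$ has measure zero.* The derivative of $G$ at $0$ is a rotation multiplied by $\sqrt{1+\eta^2/4}$. Hence there are a ball $U$ around $0$ and $\lambda>1$ such that $|G_t(z)-G_t(z')|\ge\lambda|z-z'|$ on $U$ for all large $t$. For each large $T$, at most one value of $z_T$ therefore has a forward orbit contained in $U$.

The Jacobian determinant of each $G_t$ is real analytic and tends to $1$ as $|x|,|y|\to\infty$. It vanishes only on a null set, so preimages of null sets under $G_t$ are null. Thus the set of $z_0$ with $z_t\to0$ is null. By Fubini's theorem, $|z_t|\to\infty$ for almost every initialization. The same holds at $(v,u)$.

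*The Nash gap.* At either of these two states, the gains of the two agents from their best single moves sum to
$$\tfrac12\big(|\tanh\tfrac{x_t}2|+|\tanh\tfrac{y_t}2|\big)+o(1)\ge\tfrac12-o(1).$$
If the agents leave $o$ on different edges with probability at least $0.4$, one of them can therefore gain $0.1-o(1)$. Otherwise, agent 1 can lower the probability of sharing the first edge from above $0.6$ to at most $0.5$. This saves at least $6$. Her cost after the first edge always lies in $[4,9]$, so she gains at least $1$.

*Uniform initialization.* With $N$ parallel copies of $u\to b_2$, the total log-odds $x$ obey the same recursion, now from $z_0=(\log N,0)$. For $\eta\le1$ we have $\sum_t\eta e^{-2\eta t}\le1.2$. The four wrong moves then have probability at most $e^{5-2\eta t}$. So $\sum_t\sup_z|r_t(z)|$ is bounded by an absolute constant. For large $N$, inequality (4) excludes $z_t\to0$, and the bound on the Nash gap applies. ∎

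The next theorem shows that no other efficient algorithm repairs this, unless PPAD problems can be solved in polynomial time.

**Theorem 4.2.** *Given an affine network with two agents and all route costs in $[0,1]$, and given $1/\varepsilon$ in unary, finding an $\varepsilon$-equilibrium policy is PPAD-hard.*

*Proof.* Chen, Deng and Teng [8] proved that finding a $(1/m)$-approximate Nash equilibrium of an $m\times m$ bimatrix game with entries in $[0,1]$ is PPAD-complete. Let $(A,B)$ be such a game, written in costs. We symmetrize it in the standard way (compare [13]).

Let $X$ be the disjoint union of the rows and the columns. If both agents choose rows, or both choose columns, let $F$ charge each of them $1$. If one chooses row $x$ and the other column $y$, let $F$ charge them $A_{xy}/2$ and $B_{xy}/2$ respectively.

Put $\zeta=1/(20m)$. Apply Proposition 3.3 with $\delta=\zeta/3$, and connect a source to $X$ by free edges. Take $\varepsilon\le\min\{\alpha_0,\zeta/3\}$ with $1/\varepsilon$ a polynomially bounded integer. In any $\varepsilon$-equilibrium policy, the first move is an $(\varepsilon+2\delta)$-approximate, and hence $\zeta$-approximate, Nash equilibrium of $F$.

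Agent 1 can secure cost at most $3/4$ in $F$ by choosing the side that agent 2 uses less often. So the agents choose different sides with probability at least $1/4-\zeta\ge1/5$. One of the two assignments of agents to sides therefore has probability at least $1/10$. Condition each agent's strategy on her side in this assignment.

Suppose an agent could gain $\gamma$ in $(A,B)$ against these conditional strategies. By redistributing her probability within her side, she could gain at least $\gamma/20$ in $F$. Thus $\gamma\le20\zeta=1/m$, as required. Finally, divide all costs and $\varepsilon$ by $13\cdot2^4$ to normalize the routes. ∎

## 5 Conclusion

We determined the price of stability of stochastic congestion games for three or more agents, and showed that INPG incurs it from every initialization. With two agents these games already simulate arbitrary bimatrix games, and INPG need not converge in them.

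Several questions remain. Our lower bound does not cover the price of stability for $n=2$. Its networks are exponentially large in $n$, and the stepsize threshold depends on the network. We also do not know the cost of sample-based learners that update only the states they visit. More broadly, agents who see nothing lose a constant factor and agents who see everything can lose a factor $n$. It would be valuable to know which intermediate kinds of traffic information are safe to provide.

## Appendix A. Proof of Proposition 3.3

Let $K\ge n$ be a large integer, and fix an ordering of $Y=X\times\{1,\dots,K\}$. The module first sends the agents from $X$ to $Y$, where they will almost always occupy distinct vertices. An *audit* then charges them according to $F$. We describe the audit first.

**The audit.** A *claim* is a pair $(y,Z)$ with $y\in Z\subseteq Y$ and $|Z|=n$. Number the claims $1,\dots,M$. Let $\varphi(y,Z)\in[0,1]$ be the cost that $F$ assigns to the agent at $y$ when the agents occupy $Z$, ignoring second coordinates, rounded up to a multiple of $1/K$. This is well defined because $F$ is symmetric. Put $g=1/(K(M+1)^2)$.

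The audit has three rounds of $|Y|$ steps each. In each round, an agent who started at $y$ makes her choice at the step numbered by $y$. At all other steps she follows a single free edge. Her vertex records $y$ and her choices so far.

1. She chooses a claim $(y,Z)$. If its number is $a$, she pays the toll $\varphi(y,Z)+a(M+1)g$.
2. She either *passes* for free, or *blocks* a claim $(y',Z')$ with $y\notin Z'$. Blocking claim number $a'$ has toll $3+a'g$. This edge is available whether or not anyone made that claim.
3. If she passed, she either *proceeds* for free, or *exits* for a toll $10n+2$.

Agents who exit go to the sink along free edges. Each claim has its own *gate*, which is an edge of cost $6n\ell$. All gates lie between the same two layers. An agent who proceeds is led to the gate of her own claim, and a blocker is led to the gate of the claim she blocked. All gates lead to one common last edge, of cost $4\ell$.

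The two surcharges $a(M+1)g$ and $a'g$ sum to less than $1/K$. So every route through the audit costs at most
$$\max\{5+6n^2+4n,\ 10n+4\}\le10n^2.$$

**Lemma A.1 (Truthful claims are forced).** *Suppose the agents start the audit at distinct vertices $y_i=(x_i,k_i)$. The audit then has a forced profile with gap $g$, under which agent $i$ pays between $10n+F_i(x)$ and $10n+F_i(x)+2/K$.*

*Proof.* The starting vertices are distinct, so at most one agent has a choice at each history.

We first exclude ties. In round 3, proceeding costs at most $10n$ if the agent's claim is not blocked, and at least $12n+8$ if it is. Both amounts differ from $10n+2$ by at least $2$. For rounds 1 and 2, an agent's total cost is a multiple of $1/K$ plus $(a(M+1)+a')g$, with $a'=0$ for passing. Different pairs $(a,a')$ give different remainders modulo $1/K$, so the resulting costs differ by at least $g$. Backward induction therefore produces a profile $\sigma$ that is forced with gap $g$. In particular, $\sigma$ is subgame perfect.

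Let $Z^*=\{y_1,\dots,y_n\}$. No agent can block the claim $(y_i,Z^*)$. By making this claim, passing and proceeding, agent $i$ guarantees a total cost below $10n+2$. So nobody exits in the play of $\sigma$. When nobody exits, a blocker pays at least $3+6n+4n$, so nobody blocks either. Each agent thus pays exactly $10n$ after round 1.

Suppose that in this play agent $i$ claims $(y_i,Z)$ with $Z\ne Z^*$. Then $y_j\notin Z$ for some agent $j\ne i$. Let $j$ deviate in round 2 by blocking this claim, and let $\sigma$ be followed afterwards. Nobody has blocked before her.

An agent who moves later in round 2 can pass and exit, so under $\sigma$ her remaining cost is at most $10n+2$. Hence no later agent blocks the same claim, since that costs more than $12n+8$.

If $i$ passes, she exits in round 3, because her claim is blocked. If instead $i$ blocks some claim, she does so after $j$, and her remaining cost is at most $10n+2$. For a blocker this is possible only if someone exits.

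In both cases someone exits and $j$ is alone on her gate. So after round 1, agent $j$ pays less than
$$4+6n+4(n-1)=10n.$$
The deviation is profitable, which is a contradiction. Every agent therefore claims $Z^*$, passes and proceeds. The rounding and the surcharge each add less than $1/K$. ∎

Apply Lemma 2.2 to the audit, with $B=M+1$, $D=3n$, $W=10n^2$ and no terminal error. Put
$$\alpha_0=K^{-n-1}\big((M+1)(1+20n^3/g)\big)^{-3n}.$$
For every $\alpha_0$-stable profile, the error is then at most $K^{-n-1}$ at each history that starts the audit from distinct vertices.

**Separating the agents.** Connect each $x\in X$ to each of its $K$ copies $(x,k)$ by an edge of cost $\Gamma\ell$, where $\Gamma=10n^3$. This completes the module. Every route costs at most $n\Gamma+10n^2\le13n^4$, which proves part 1.

For part 2, fix an $\alpha_0$-stable $\pi$ and a history $h$ ending in $x\in X^n$. Put
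$$w_i=C_n+F_i(x)=\Gamma+10n+F_i(x).$$
For a joint move $a$ at $h$, let $U_i(a)$ be agent $i$'s edge cost plus $V_i^\pi(ha)$. Say that $a$ has a *collision* if two agents choose the same edge. Without a collision, the agents reach distinct vertices of $Y$.

Let $p$ be the probability of a collision under $\pi(h)$. Let $\xi$ be the maximum of $|U_i(a)-w_i|$ over all agents $i$ and all collision-free moves $a$. Both $p$ and $\xi$ are functions of the random profile $\pi$. There are $K^n$ joint moves, so Lemma A.1 and the choice of $\alpha_0$ give
$$\mathbb E\,\xi\le\frac2K+K^n\cdot K^{-n-1}=\frac3K.$$

After a collision, the agents together pay at least $(n+2)\Gamma$. This is at least $\sum_iw_i+2\Gamma-11n^2$. Therefore
$$\sum_iV_i^\pi(h)\ge\sum_iw_i-n\xi+(2\Gamma-11n^2)\,p.\tag{5}$$

Now let agent $i$ choose her edge uniformly at random. There are three cases.

- She shares her edge. This has probability at most $n/K$, and she pays at most $13n^4$.
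- She is alone, but two others collide. This has probability at most $p$, and she pays at most $\Gamma+10n^2\le w_i+10n^2$.
- There is no collision, and she pays at most $w_i+\xi$.

Averaging the stability inequality over her $K$ edges gives
$$\mathbb E\,V_i^\pi(h)\le w_i+\mathbb E\,\xi+10n^2\,\mathbb E\,p+\frac{13n^5}{K}+\alpha_0.\tag{6}$$
Sum (6) over $i$ and compare with the expectation of (5). Since $\alpha_0\le1/K$,
$$(10n^3-11n^2)\,\mathbb E\,p\le\frac{13n^6+7n}{K}.$$
The coefficient on the left is positive for $n\ge2$. Hence $\mathbb E\,p=O(n^3/K)$, with an absolute constant.

Both $U_i(a)$ and $w_i$ lie in $[0,13n^4]$, so
$$\mathbb E\max_i|V_i^\pi(h)-w_i|\le\mathbb E\,\xi+13n^4\,\mathbb E\,p=O(n^7/K).$$
Taking $K$ to be a large enough multiple of $n^7/\delta$ proves part 2.

Finally, $M\le n|Y|^n$. For fixed $n$, the numbers $K$, $|Y|$, $M$, $1/g$ and $1/\alpha_0$ are polynomial in $|X|/\delta$. A vertex of the audit is specified by a step, a starting vertex, at most two claims and a bounded amount of further data. All edge costs are given explicitly above. This proves part 3. ∎
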